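# Sharp Measurement Exponents for Simple Classification of Mirror-Symmetric Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classifier of Needell, Saab and Woolf labels a point from the signs of $m$ Gaussian measurements. Their guarantee covers one layer, two equal cones in the plane, and a test point in the middle of its cone. We extend it to every dimension and every fixed number of layers, for two classes that are mirror images of each other, with training and test points at an angle of at least $\arctan\delta$ from the mirror. We then determine the worst-case number of measurements that one layer needs on such data. It has order $\delta^{-2}$, $\delta^{-4}$, $\delta^{-6}/\log^2(1/\delta)$ and $\delta^{-6}$ in dimensions $n=2,3,4$ and $n\ge5$. If $n\geq3$ and the data lie within a fixed acute angle of the test point, it is $\delta^{-6+2/(n-2)}$ up to logarithms. For $n\ge3$, no choice of the number of layers brings the worst case below order $\delta^{-4}$, whereas the best rule using the same bits needs order $\delta^{-3}$.

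## 1 Introduction

We study how many one-bit measurements a simple voting classifier needs. In the method of Needell, Saab and Woolf [8], each tuple of random hyperplanes votes according to the training points that share a cell with the test point. Theorem 1 of [8] bounds the error probability for one layer and two planar cones with uniform density, and its corollaries give conditions under which the error vanishes as $m\to\infty$. Higher dimensions and additional layers are left there as open directions.

Two equal cones in the plane are always mirror images. We show that this symmetry is enough for convergence in both open directions, and we construct examples that determine how fast the convergence can be.

**Problem Formulation.** Fix a unit vector $w\in\mathbb R^n$, $n\ge2$. Write $\bar y=y-\langle y,w\rangle w$, and let $\sigma y=\bar y-\langle y,w\rangle w$ be the reflection in $w^\perp$. For $0<\delta\le1/2$, put
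$$G_1=\{y\ne0:\langle y,w\rangle\ge\delta|\bar y|\},\qquad G_2=\sigma G_1 .$$
A *$\delta$-mirror instance* consists of a probability measure $\mu$ on $G_1$ and a test point $x\in G_1$. The training distributions of the two classes are $\mu$ and its image $\sigma\mu$. This includes finite symmetric training sets as well as the continuous model of [8, Theorem 1].

A point $y$ is observed through $\operatorname{sign}(Ay)$, where $A\in\mathbb R^{m\times n}$ has independent standard Gaussian entries. The algorithm does not know $w$.

The analysis in [8] also confines the classes to a half-plane and puts $x$ in the middle of its class. We consider a version of each restriction.

- For $0<\alpha<\pi/2$, an instance is *$\alpha$-acute* if all training points of both classes make an angle of at most $\alpha$ with $x$.
- For $0<\eta\le1/2$, it is *$\eta$-central* if $\mu\{y:\langle a,y\rangle\ge0\}\ge\eta$ whenever $\langle a,x\rangle\ge0$.

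### 1.1 Contribution

We prove that on every $\delta$-mirror instance, with any fixed number of layers, the error probability decays exponentially in $m$. Mirror symmetry cannot be replaced by congruence, even for uniform convex cones in $\mathbb R^3$.

For one layer, we show that the worst-case number of measurements is $\delta^{-\kappa}$ up to logarithmic factors, with the following exponents $\kappa$.

| $\delta$-mirror instances | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|
| all | $4$ | $6$ | $6$ |
| $\alpha$-acute | $4$ | $5$ | $6-\frac{2}{n-2}$ |
| $\eta$-central | $3$ | $4$ | $4$ |

In the first row, our bounds match up to absolute constants. For $n\geq 3$, we also give a lower bound of order $\delta^{-4}$ that holds for all numbers of layers at once, and show that the optimal order among all rules seeing only the bits is $\delta^{-3}$. Thus for $n\ge5$ the single-layer method needs the square of the optimal number of measurements.

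### 1.2 Organization

Section 1.3 reviews related work, and Section 2 recalls the algorithm. Section 3 describes the datasets behind the lower bounds. The results are stated and proved in Section 4, and Section 5 lists what remains open. The computations for the datasets are in the appendix.

### 1.3 Prior Work

The method of [8] has hierarchical and iterative extensions [5, 6, 7]. The closest result to ours is in the discussion of symmetric data by Molitor and Needell [5]. They treat one layer in the plane, assuming that the hyperplanes, like the data, come in exact mirror pairs. We borrow the idea of pairing a hyperplane with its reflection. Here the hyperplanes are independent, and the pairing becomes a monotone coupling that also handles tuples. It is a form of two-point symmetrization [1].

Work on hyperplane tessellations [2, 10] asks how many bits preserve distances on a set. Those bounds do not give ours, because the votes of [8] are nonlinear functions of cell masses, which can be very small. Papageorgiou et al. [9] obtain error bounds for hyperplane codes on Gaussian classes, using different decoders. We know of no earlier determination of the exponents above.

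Our anti-concentration argument is Erdős's antichain method [3]. We also use inequalities of Hoeffding [4] and Šidák [11], stated where they are needed.

## 2 The Classification Algorithm

Let $1\le L<m$. Independently for each layer $\ell\le L$, the algorithm chooses $m$ distinct $\ell$-element subsets of the rows of $A$, uniformly at random. For one such subset, let $P_j$ be the mass of class $j$ that has the same sign pattern as $x$. With two classes, the membership index of [8] is $r(j)=P_j|P_1-P_2|/(P_1+P_2)^2$. The subset therefore casts the vote
$$V=r(1)-r(2)=\frac{(P_1-P_2)\,|P_1-P_2|}{(P_1+P_2)^2}\in[-1,1],$$
with $V=0$ for an empty cell. This is nondecreasing in $P_1$ and changes sign when $P_1$ and $P_2$ are exchanged.

Let $T$ be the sum of all $mL$ votes. The output is $\widehat b_x=1$ if $T>0$ and $\widehat b_x=2$ if $T<0$. Our results hold for any treatment of ties.

Negating a row almost surely changes no vote. We may thus draw the rows from the law $\nu$ of a standard Gaussian vector $a$ conditioned on $\langle a,x\rangle>0$. In formulas about a single row, $\mathbb E$ and $\mathbb P$ refer to the unconditioned Gaussian, and $\mathbb E_\nu$ refers to $\nu$.

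Write $a=\bar a+\xi w$. The *slab* and the *core* of the row are the sets measured by
$$S=\mu\{y:|\langle\bar a,y\rangle|\le|\xi|\langle y,w\rangle\},\qquad K=\mu\{y:\langle\bar a,y\rangle>|\xi|\langle y,w\rangle\}.$$
Put $h=S/(S+2K)$, with $0/0=0$. Then $h\ge S/2$, and the first-layer vote of the row is $\operatorname{sign}(\xi)h^2$.

A row is *critical* if it separates $x$ from $\sigma x$, that is, if $|\langle\bar a,x\rangle|<|\xi|\langle x,w\rangle$. Finally, let $s_\ell$ be the mean of a vote in layer $\ell$, and put
$$s=\sum_{\ell\le L}s_\ell,\qquad v=\mathbb E_\nu h^2,\qquad\gamma=\nu(h\ge1/16).$$
The letters $c,C$ denote positive constants whose values may change.

## 3 Stylized Datasets

We will see that only critical rows contribute to the mean first-layer vote, while all rows contribute to its fluctuations. The following datasets make critical votes small and many other votes large.

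Write points as $(y_0,z,t)\in\mathbb R\times\mathbb R^d\times\mathbb R$, with $w=(0,0,1)$. Let $\tau=6\delta$ be small, let $x=(1,0,\tau)$, and let $[y]$ denote a unit mass at $y$. All the measures below are supported in $G_1$.

**Dataset 0** ($d=0$). Take $\mu=\frac12[x]+\frac12[w]$.

**Dataset 1: a distant cloud** ($1\le d\le3$). Take $\mu=(1-2\tau)\mu_0+\tau[w]+\tau[x]$, where $\mu_0$ is uniform on $\{(-1,z,\tau):|z|\le1\}$. A typical critical row nearly bisects the cloud. Many other rows exclude it, leaving the two light atoms to decide the vote.

**Dataset 2: a geometric chain** ($d=1$). Give the point $(1,1+j\tau,\tau)$ weight proportional to $2^j$, for integers $0\le j\le1/\tau$.

**Dataset 3: a hidden atom** ($d\ge2$). Put $\lambda=10\log(1/\tau)$, $t_*=\tau^{2/d}$ and $y_*=(1,e_1,t_*)$. Let $\mu_0$ be the law of $(1,z,\tau)$, where $z$ has density proportional to $e^{-\lambda|z-2e_1|}$ on the ball $|z-2e_1|\le3$. Take $\mu=(\mu_0+\tau[y_*])/(1+\tau)$. A typical hyperplane passing near both $x$ and $y_*$ also passes through the bulk of $\mu_0$, which outweighs the atom.

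**Dataset 4: a cube and its boundary** ($d=1,2$). Let $\mu$ be the law of $(1,z,\tau)$, where $z$ follows an equal mixture of the uniform distributions on $[-1,1]^d$ and on its boundary.

Datasets 0 and 4 are $\frac12$-central. Datasets 2 and 3 become $\alpha$-acute for small $\delta$ after $z$ is multiplied by a small constant depending on $\alpha$. Padding with zeros embeds each dataset in any higher dimension. The test point belongs to the support of $\mu$ in every case except Dataset 2.

## 4 Theoretical Analysis for Mirror-Symmetric Classes

### 4.1 Main Results

Define
$$\beta_2=\delta,\qquad\beta_3=\delta^2,\qquad\beta_4=\delta^3\log(1/\delta),\qquad\beta_n=\delta^3\quad(n\ge5).$$

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $\delta$-mirror instance in $\mathbb R^n$ and all $1\le L<m$,*
$$\mathbb P[\widehat b_x=1]\ge1-\exp\left(-c\,m\beta_n^2/L^3\right).$$

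For a family of instances, let $M$ be the least $m_0$ such that the single-layer algorithm satisfies $\mathbb P[\widehat b_x=1]\ge2/3$ on every instance of the family for all $m\ge m_0$.

**Theorem 2.** *The following hold for sufficiently small $\delta$.*

*(a) For the family of all $\delta$-mirror instances in $\mathbb R^n$, $n\ge2$,*
$$c\beta_n^{-2}\le M\le C\beta_n^{-2}.$$

*(b) For the $\alpha$-acute ones, $n\ge3$,*
$$c\,\frac{\delta^{-6+2/(n-2)}}{\log^{2n-2}(1/\delta)}\le M\le C\,\delta^{-6+2/(n-2)}\log^2(1/\delta).$$

*(c) For the $\eta$-central ones, $n\ge2$,*
$$c\,\frac{\delta^{-\min\{n,4\}}}{\log^2(1/\delta)}\le M\le C\eta^{-2}\delta^{-\min\{n,4\}}.$$

*The constants and the threshold for $\delta$ depend on $n$ and $\alpha$ in (b), and are absolute in (a) and (c).*

**Theorem 3.** *Let $n\ge3$ and let $\delta$ be sufficiently small. The following hold with absolute constants.*

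*(a) There is a $\delta$-mirror instance on which $\mathbb P[\widehat b_x=1]\le3/5$ for every $C\le m\le c\delta^{-4}$ and every $L<m$.*

*(b) With one layer and the index $r(j)=P_j$, the error probability on every $\delta$-mirror instance is at most $\exp(-cm\delta^3)$.*

*(c) There is a $\delta$-mirror instance on which, for $m\le c\delta^{-3}$, any rule that sees only the labeled training bits and the test bits misclassifies one of the test points $x$, $\sigma x$ with probability greater than $1/3$.*

The next result shows that some hypothesis beyond congruence is needed in Theorem 1.

**Proposition 4.** *For every $0<\epsilon<1/2$ there are disjoint congruent convex cones in $\mathbb R^3$, with uniform angular density, such that each point in a fraction at least $1/2-\epsilon$ of the first cone is misclassified by one layer with probability tending to $1$ as $m\to\infty$.*

### 4.2 Proof of Main Results

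#### 4.2.1 Proof of Theorem 1

**Lemma 5 (Reflection).** *Condition on the chosen subsets and on all pairs $(\bar a_i,|\xi_i|)$. Every vote is then an odd, coordinatewise nondecreasing function of the sign vector $\varepsilon=(\operatorname{sign}\xi_i)_i$. Moreover, $\varepsilon$ can be coupled with a conditionally uniform $\varepsilon^0\in\{\pm1\}^m$ so that $\varepsilon\ge\varepsilon^0$, with equality on all noncritical rows. Consequently,*
$$s_\ell\ge0\ \text{ for all }\ell,\qquad s_1=\mathbb E[h^2;\text{critical}].\tag{1}$$

*Proof.* For a subset $\Lambda$ of the rows,
$$P_1(\varepsilon)=\mu\{y:\langle\bar a_i,y\rangle+\varepsilon_i|\xi_i|\langle y,w\rangle>0\text{ for all }i\in\Lambda\}.$$
This is nondecreasing in $\varepsilon$ because $\langle y,w\rangle>0$. Mirror symmetry gives $P_2(\varepsilon)=P_1(-\varepsilon)$, so the vote is odd and nondecreasing.

The condition $\langle a_i,x\rangle>0$ forces $\varepsilon_i=1$ on critical rows. On the other rows it allows both signs, which remain independent and uniform. Obtain $\varepsilon^0$ by resampling the critical signs uniformly. Each vote has mean zero at $\varepsilon^0$, and (1) follows. ∎

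**Lemma 6.** *Every $\delta$-mirror instance satisfies $s_1\ge c\beta_n$, with $c$ absolute.*

*Proof.* Choose a unit vector $e\perp w$ with $\bar x=|\bar x|e$. Write $\bar a=be+g$, where $g$ is standard Gaussian in the remaining $d=n-2$ dimensions.

The event $\{|b|\le\delta,\ |\xi|\ge2\}$ has probability at least $c\delta$ and is independent of $g$. On it the row is critical, and
$$S\ge S'(g):=\mu\{y:|\langle g,y\rangle|\le\delta|\bar y|\}.$$
Hence $s_1\ge c\delta\,\mathbb ES'^2$. We bound the last expectation in four cases.

- If $d=0$, then $S'=1$.
- If $d=1$, then $S'=1$ when $|g|\le\delta$, so $\mathbb ES'^2\ge c\delta$.
- If $d=2$, then $\mathbb E[S'\mid|g|=\rho]\ge c\delta/\rho$ for $\rho\ge\delta$. Jensen's inequality gives $\mathbb ES'^2\ge c\int_\delta^1(\delta/\rho)^2\rho\,d\rho=c\delta^2\log(1/\delta)$.
- For any $d$, we have $\mathbb ES'^2\ge(\mathbb ES')^2\ge c\delta^2$. ∎

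It remains to show that $T$ concentrates. We use three facts from [4]:

- A variable $Z\in[-D,D]$ satisfies $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2D^2/2}$.
- The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement.
- A $U$-statistic of order $L$ in $m$ variables is an average of means of $k=\lfloor m/L\rfloor$ independent copies of its kernel.

Let $U_\ell$ be the average vote over all $\ell$-element subsets, and put $U=\sum_{\ell\le L}U_\ell$. The first two facts give
$$\mathbb E[e^{-\lambda(T-mU)}\mid A]\le e^{\lambda^2mL/2}.$$
The statistic $U$ has order $L$, mean $s$, and a kernel bounded by $L$. Since $k\ge m/(2L)$, the third fact and Jensen's inequality give
$$\mathbb Ee^{-\lambda m(U-s)}\le e^{\lambda^2m^2L^2/(2k)}\le e^{\lambda^2mL^3}.$$
Markov's inequality with $\lambda=s/(3L^3)$ yields $\mathbb P[T\le0]\le\exp(-ms^2/(6L^3))$. By Lemmas 5 and 6, $s\ge s_1\ge c\beta_n$. ∎

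#### 4.2.2 Proof of Theorem 2: Lower Bounds

**Lemma 7.** *There are absolute constants $c,C$ such that, for every $\delta$-mirror instance and every $L<m$,*
$$C/\gamma\le m\le c\gamma/s^2\quad\Longrightarrow\quad\mathbb P[T\ge0]\le3/5 .$$

*Proof.* Let $T^0$ be the total vote at $\varepsilon^0$. By Lemma 5, $T^0$ is symmetric, $T\ge T^0$, and $\mathbb E(T-T^0)=ms$. Markov's inequality gives
$$\mathbb P[T\ge0]\le\tfrac12+\tfrac1{20}+\mathbb P[-20ms\le T^0\le0].$$

Let $N$ be the number of rows with $h\ge1/16$. By Chebyshev's inequality, $N\ge m\gamma/2$ except with probability $4/(m\gamma)$. Condition as in Lemma 5, and also on the coordinates of $\varepsilon^0$ outside these $N$ rows.

Raising one of the remaining signs increases its first-layer vote by $2h^2\ge1/128$ and decreases no other vote. So the subset of $\{\pm1\}^N$ on which $-20ms\le T^0\le0$ contains no chain with more than $1+2560ms$ elements. It is therefore a union of at most that many antichains. By Sperner's theorem, each antichain has probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$. Thus
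$$\mathbb P[T\ge0]\le\frac{11}{20}+\frac4{m\gamma}+(1+2560ms)\sqrt{\frac2{m\gamma}},$$
which is at most $3/5$ in the stated range. ∎

Appendix A proves the following estimates. The last column is the resulting lower bound on $\gamma/s^2$. Constants are omitted.

| Dataset | $\gamma$ at least | $s$ at most | $\gamma/s^2$ at least |
|---|---|---|---|
| 0, with $L=1$ | $1$ | $\delta$ | $\delta^{-2}$ |
| 1, with $L=1$ | $1$ | $\beta_{d+2}$ | $\beta_{d+2}^{-2}$ |
| 2, with any $L$ | $1$ | $\delta^2$ | $\delta^{-4}$ |
| 3, with $L=1$ | $\delta^{2/d}$ | $\delta^3\log^{d+1}(1/\delta)$ | $\delta^{-6+2/d}\log^{-2d-2}(1/\delta)$ |
| 4, with $L=1$ | $\delta^d$ | $\beta_{d+2}$ | $\delta^d\beta_{d+2}^{-2}$ |

In each case $\gamma/s\to\infty$ as $\delta\to0$. The range in Lemma 7 therefore contains an integer comparable to its upper endpoint, and $M\ge c\gamma/s^2$.

For $n=2$, Dataset 0 proves (a) and (c). For $n\ge3$, part (a) follows from Dataset 1 with $d=\min\{n-2,3\}$, and part (c) from Dataset 4 with $d=\min\{n-2,2\}$. Part (b) follows from Dataset 2 when $n=3$, and from Dataset 3 with $d=n-2$ when $n\ge4$. ∎

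*Remark.* Finite training sets give the same lower bounds. Datasets 0 and 2 are already finite. In the others, replace $\mu$ by the empirical measure of a large sample, and reflect it to obtain the second class. Almost surely, $h$ converges for almost every row, so $s_1$ converges. The events used in Appendix A to bound $\gamma$ all have $h\ge1/15$, so those bounds persist too.

#### 4.2.3 Proof of Theorem 2: Upper Bounds

Theorem 1 gives (a), and also (b) for $n=3$. For the other cases, note that with one layer $T$ is a sum of $m$ independent votes, each with second moment at most $v$. Bernstein's inequality gives
$$\mathbb P[T\le0]\le\exp\left(-\frac{cms_1^2}{v+s_1}\right).\tag{2}$$
We will bound $v$ in terms of $s_1$.

**Central instances.** Here $S+2K=P_1+P_2\ge\eta$ for $\nu$-almost every row, so $v\le2\eta^{-2}\mathbb ES^2$.

Šidák's inequality [11] states that centered jointly Gaussian variables satisfy
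$$\mathbb P[|Z_i|\le c_i,\ i=1,2,3]\ge\mathbb P[|Z_1|\le c_1]\,\mathbb P[|Z_2|\le c_2,\ |Z_3|\le c_3].$$
Fix $\xi$, apply this to $\langle\bar a,x\rangle,\langle\bar a,y\rangle,\langle\bar a,y'\rangle$, and integrate $y,y'$ against $\mu$. We obtain
$$\mathbb E[S^2;\text{critical}\mid\xi]\ge\mathbb P[\text{critical}\mid\xi]\;\mathbb E[S^2\mid\xi].$$
Both factors on the right are nondecreasing in $|\xi|$, so their covariance is nonnegative. Hence
$$s_1\ge\tfrac14\mathbb P[\text{critical}]\,\mathbb ES^2\ge c\delta\eta^2v.$$
It follows that $(v+s_1)/s_1^2\le C/(\eta^2\delta\beta_n)$, and (2) proves (c).

**Acute instances, $d=n-2\ge2$.** Use the coordinates from Lemma 6. Adding the acuteness conditions for $y$ and $\sigma y$ gives $\langle y,e\rangle\ge|y|\cos\alpha$. After positive rescaling, each training point of class 1 has the form
$$y=(1,z,t),\qquad|z|\le R,\qquad\delta\le t\le R,\qquad R=1/\cos\alpha.$$
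Write $h=h(b,g,|\xi|)$ and $\theta=g/|g|$, so that $\theta$ is uniform on $S^{d-1}$. Put
$$u(\theta,k)=h(0,\theta,k),\qquad B=s_1/\delta\ge c\delta^2.$$
The function $u$ is nondecreasing in $k$, since the slab grows and the core shrinks.

*Step 1: critical rows control $u$.* We claim that
$$\mathbb E\,u(\theta,k)^2\le Ck^dB\qquad(k\ge1).\tag{3}$$
The event $\{|b|\le\delta,\ |\xi|\ge2,\ |g|\le1/k\}$ is independent of $\theta$ and has probability at least $c\delta k^{-d}$. On it the row is critical. Since $|b|\le t$ for every training point, its slab contains the slab of $(0,g,1)$, and its core lies in the core of $(0,g,1)$. Thus $h\ge u(\theta,1/|g|)\ge u(\theta,k)$, and (1) gives (3).

*Step 2: half-spaces rarely have very small mass.* Let $F(\theta)=\mu\{\langle\theta,z\rangle\ge0\}$ and $J=-\log F(\theta)$. Join $\theta$ to $-\theta$ by a half great circle with a uniformly random initial direction. Divide it into $N=\lceil\pi R/\delta\rceil$ equal arcs, with endpoints $\theta=\theta_0,\dots,\theta_N=-\theta$. Each $\theta_j$ is uniform on the sphere. Put $u_j=u(\theta_j,1)$, and let $\Omega$ be the event that $u_j\le1/2$ for all $j<N$.

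Every training point satisfies $|\langle\theta_{j+1}-\theta_j,z\rangle|\le\delta\le t$. So $F(\theta_j)$ and $F(\theta_{j+1})$ both lie between the values $K$ and $S+K$ for the row $(0,\theta_j,1)$. On $\Omega$, this gives
$$F(\theta_{j+1})\le\frac{1+u_j}{1-u_j}F(\theta_j)\le e^{3u_j}F(\theta_j).$$
Since $F(\theta)+F(-\theta)\ge1$, we get $J\le\log2+3\sum_{j<N}u_j$ on $\Omega$. Now apply (3) with $k=1$. A union bound and the Cauchy–Schwarz inequality give, respectively,
$$\mathbb P[\Omega^c]\le CB/\delta,\qquad\mathbb E[(1+J)^2;\Omega]\le C(1+N^2B)\le CB/\delta^2.\tag{4}$$

*Step 3: one range of heights.* Cover $[\delta,R]$ by $O(\log(1/\delta))$ intervals $(\rho/2,\rho]$, with $\rho=R2^{-j}$. Let $S_\rho$ be the mass of the slab points with $t\in(\rho/2,\rho]$, and put $h_\rho=S_\rho/(S+2K)$. Then $h=\sum_\rho h_\rho$. We need two estimates:
$$\sup_{b\ge0}h_\rho\le2u(\theta,2R/\rho),\qquad\int_0^\infty h_\rho\,db\le2|\xi|\rho(1+J).\tag{5}$$

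For the first, let $S',K'$ be the slab and core masses of $(0,\theta,2R/\rho)$. That slab contains every point with $t>\rho/2$, so $S'\ge S_\rho$. That core contains no such point, and for $b\ge0$ it lies in the union of the slab and core of $(b,g,\xi)$. Hence $S_\rho+K'\le S+K$, and
$$h_\rho\le\frac{S_\rho}{S_\rho+K'}\le\frac{2S'}{S'+2K'}.$$

For the second, put $D=2|\xi|\rho$ and
$$p(b)=S+K=\mu\{b+\langle g,z\rangle+|\xi|t\ge0\}.$$
This function is nondecreasing, with $p(0)\ge e^{-J}$ and $p\le1$. We may assume $J<\infty$. A point counted in $S_\rho$ has $0\le b+\langle g,z\rangle+|\xi|t\le D$. So for almost every $b\ge D$,
$$h_\rho\le1-\frac{p(b-D)}{p(b)}\le\log p(b)-\log p(b-D).$$
The integral over $b\ge D$ telescopes to at most $DJ$, and the interval $[0,D]$ contributes at most $D$. This proves (5).

*Step 4: summation.* The variable $b$ has bounded density, and $(b,\xi)$ is independent of $(\theta,\Omega)$. Using (5), then Cauchy–Schwarz with (3) and (4), we get
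$$\begin{aligned}\mathbb E[h_\rho^2;\,b\ge0,\ \Omega]&\le C\rho\,\mathbb E[u(\theta,2R/\rho)(1+J);\Omega]\\&\le C\rho\min\{1,B\rho^{-d}\}^{1/2}\,B^{1/2}/\delta\\&\le CB^{1/2+1/d}/\delta.\end{aligned}$$
The last step uses $d\ge2$.

Under $\nu$, noncritical rows have $b\ge0$, so $v\le s_1+2\mathbb E[h^2;b\ge0]$. Summing over the ranges by Cauchy–Schwarz, and adding the contribution of $\Omega^c$, gives
$$v+s_1\le C\delta^{-1}\left(B+B^{1/2+1/d}\log^2(1/\delta)\right).$$
Divide by $s_1^2=\delta^2B^2$ and use $B\ge c\delta^2$:
$$\frac{v+s_1}{s_1^2}\le C\left(\delta^{-5}+\delta^{-6+2/d}\log^2(1/\delta)\right).$$
The second term dominates because $d\ge2$, and (2) proves (b). ∎

#### 4.2.4 Proof of Theorem 3

Part (a) is Lemma 7 applied to Dataset 2, whose bound on $s$ does not depend on $L$.

For (b), normalize all points to unit length, and put $\omega=\int\langle y,w\rangle\,d\mu\ge\delta/2$. A random hyperplane separates $y$ from $y'$ with probability $\angle(y,y')/\pi$. Since $|\arccos'|\ge1$, the vote $P_1-P_2$ has mean
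$$\frac1\pi\int\big(\angle(x,\sigma y)-\angle(x,y)\big)\,d\mu(y)\ge\frac2\pi\langle x,w\rangle\,\omega\ge c\delta\omega.$$
Both its mean and its second moment are at most
$$\mathbb E_\nu S\le2\mathbb ES=\frac4\pi\int\arcsin\langle y,w\rangle\,d\mu\le2\omega.$$
Bernstein's inequality bounds the error by $\exp(-cm\delta^2\omega)\le\exp(-cm\delta^3/2)$.

For (c), take $x=(1,0,\delta)$ and $\mu=[y]$ with $y=(0,1,\delta)$. Each row reveals three bits. Their law is invariant under negating all three, so only the agreements between them carry information.

Let $p$ be the probability that the bit of $x$ agrees with that of $y$ but not that of $\sigma y$, and let $q$ be the probability of the reverse. Then
$$p+q=\frac{\angle(y,\sigma y)}\pi\ge c\delta,\qquad p-q=\frac2\pi\arcsin\frac{\delta^2}{1+\delta^2}\le\delta^2.$$
Replacing $x$ by $\sigma x$ exchanges $p$ and $q$ and preserves the other two agreement probabilities. The squared Hellinger distance between the two laws of one row is thus at most $2(p-q)^2/(p+q)\le C\delta^3$. For $m$ rows, the total variation distance is at most $C\sqrt{m\delta^3}$. When this is below $1/3$, the two error probabilities sum to more than $2/3$. ∎

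#### 4.2.5 Proof of Proposition 4

Let the first cone be generated by the points $(1,z,t)$ with $\zeta\le z\le2\zeta$ and $-1+\epsilon\le t\le1+\epsilon$. Let the second be its image under the rotation $(y_0,z,t)\mapsto(y_0,-z,-t)$.

As $\zeta\to0$, their uniform distributions converge weakly to measures $\mu_1$ and $\sigma\mu_1$ on the line $\{(1,0,t)\}$. Here $\mu_1$ has density proportional to $(1+t^2)^{-3/2}$ on $[-1+\epsilon,1+\epsilon]$. Their difference is $\mu'-\sigma\mu'$, where $\mu'$ is the restriction of $\mu_1$ to $[1-\epsilon,1+\epsilon]$.

Take $x=(1,0,t)$ with $-1+\epsilon<t<0$. The limiting vote is odd in $\xi$, so rows that do not separate $x$ from $\sigma x$ contribute mean zero. A separating row $(b,g,\xi)$, oriented toward $x$, has $\xi<0$ and $|b|<(1-\epsilon)|\xi|$. Its half-space contains all of $\sigma\mu'$ and none of $\mu'$, so it votes strictly negatively. The limiting mean vote is therefore negative.

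Almost every half-space containing $x$ has positive limiting mass and a null boundary. By bounded convergence, the mean vote at $(1,\zeta z',t)$ converges to this negative value for each $z'\in[1,2]$. Also $\mu_1(t<0)\ge(1-\epsilon)/2$, since $\mu'$ has mass at most $\epsilon$. By Fatou's lemma, for small $\zeta$ the mean vote is negative on a fraction at least $1/2-\epsilon$ of the first cone. The law of large numbers completes the proof. ∎

## 5 Discussion and Conclusion

For two mirror-symmetric classes with a margin, the convergence proved in [8] persists in every dimension and for every fixed number of layers. Its worst-case rate is determined here for one layer in all dimensions. By Theorems 1 and 3(a), it is also determined for every fixed number of layers in $\mathbb R^3$. Theorem 3(b) shows that the loss relative to $\delta^{-3}$ comes from the membership index.

Three questions remain. For fixed $L\ge2$ and $n\ge4$, we place the exponent only between $4$ and $6$. Our hard mirror instances are not uniform on convex cones, and that subfamily may admit smaller exponents. Finally, the reflection argument as given covers only two classes.

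## Appendix A. Elementary Computations

Write rows as $(b,g,\xi)$, with $\theta=g/|g|$. A row is critical exactly when $|b|<\tau|\xi|$, which has probability at most $C\tau$. For Dataset 0, this gives $s_1\le C\tau$. The atom $w$ is in every slab, so there $h\ge1/4$ and $\gamma=1$.

For $d\ge1$, put $\chi=\min\{1,\tau|\xi|/|g|\}$. Integrating first in $b$ and $\xi$, and then in polar coordinates, gives
$$\mathbb E[\chi^2;\text{critical}]\le C\tau\,\mathbb E\min\{1,\tau^2/|g|^2\}\le C\beta_{d+2}.\tag{6}$$
For a critical row with $\chi<1$, and among points of the form $(\pm1,z,\tau)$,
$$\text{slab}\subset\{|\langle\theta,z\rangle|\le2\chi\},\qquad\text{core}\supset\{\langle\theta,z\rangle>2\chi\}.\tag{7}$$

The events used below to bound $\gamma$ are bounded, have $b>0$, and are symmetric in $\xi$. Their $\nu$-probability is therefore at least their Gaussian probability.

Multiplying $z$ by a constant in $(0,1)$ has the same effect as multiplying $g$ by it. This increases the density of $g$ by at most a constant factor, and on bounded sets decreases it by at most a constant factor. All the estimates below therefore survive the rescaling that makes Datasets 2 and 3 acute. Constants may depend on $d$.

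### A.1 Estimates for Dataset 1

For a critical row with $\chi\le1/4$, (7) gives $S\le C\chi+2\tau$ and $K\ge c$. So $h\le C(\chi+\tau)$, which is also trivially true when $\chi>1/4$. By (1) and (6), $s_1\le C\beta_{d+2}$.

If $3\le b\le4$, $|g|\le1$ and $|\xi|\le1$, the cloud meets neither the slab nor the core. The atom $w$ is in the slab and $x$ is in the core. Thus $h=1/3$, and $\gamma\ge c$.

### A.2 Estimates for Dataset 2

By Lemma 5, $s_\ell=\mathbb E[V(\varepsilon)-V(\varepsilon^0)]$. This difference vanishes unless some row of the tuple is critical and has $S>0$. Such a row has $|b|<\tau|\xi|$ and $|g|\le2\tau|\xi|$, an event of probability at most $C\tau^2$.

The difference also vanishes if another row has $S+K=0$, since the cell is then empty for all signs. This happens when $1\le b\le2$, $-5\le g\le-4$ and $|\xi|\le1$, an event of constant probability. By independence,
$$s\le\sum_{\ell\ge1}C\ell\tau^2(1-c)^{\ell-1}\le C\tau^2.$$

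If $-2\le g\le-1$, $1\le b/|g|\le2$ and $2\le|\xi|\le3$, the slab is an interval in $z$ of radius at least $\tau$ about $b/|g|$. It contains a point of the chain, and the core contains only earlier points. The geometric weights give $K\le S$. Hence $h\ge1/3$, and $\gamma\ge c$.

### A.3 Estimates for Dataset 3

The normalization of $\mu$ does not affect $h$, so we omit it. Let $S_0,K_0$ be the slab and core masses under $\mu_0$. The density of $\langle\theta,z-2e_1\rangle$ at $u$ is proportional to
$$\rho^{d-1}\int_{\zeta\in\mathbb R^{d-1},\,|\zeta|\le1}e^{-\lambda|(u,\rho\zeta)|}\,d\zeta,\qquad\rho=\sqrt{9-u^2}.$$
Its logarithm is $C\lambda$-Lipschitz for $|u|\le5/2$. The density of $\langle\theta,z\rangle$ therefore varies by at most a constant factor on $[-1/\lambda,1/\lambda]$.

Consider a critical row. If $\chi>1/(4\lambda)$, then trivially $h\le4\lambda\chi$. Otherwise (7) gives $S_0/K_0\le C\lambda\chi$, so $h\le C\lambda\chi$ unless $y_*$ is in the slab. In that remaining case $|g_1|\le2t_*|\xi|$, and one of the following holds.

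- $|g|\le2\lambda t_*|\xi|$. Critical rows of this kind have probability at most $C\tau(\lambda t_*)^d=C\lambda^d\tau^3$.
- $|\theta_1|\le1/\lambda$. The core then contains $\{\langle\theta,z-2e_1\rangle>3/\lambda\}$, which has $\mu_0$-mass at least $c$. So $h\le(S_0+\tau)/(2K_0)\le C(\lambda\chi+\tau)$.

With (6), this gives $s_1\le C(\lambda^2\beta_{d+2}+\lambda^d\tau^3)\le C\lambda^{d+1}\tau^3$.

Next, the event
$$-2\le g_1\le-1,\qquad|g|\le2,\qquad1\le|\xi|\le2,\qquad|b+g_1|\le t_*$$
has probability at least $ct_*$, and on it $y_*$ is in the slab. A point of $\mu_0$ in the slab or core has $b+\langle g,z\rangle\ge-2\tau$. It follows that $\langle g,z-2e_1\rangle\ge1-3t_*\ge1/2$, so $|z-2e_1|\ge1/4$. Such points have mass at most $Ce^{-\lambda/8}\le\tau$. Hence $h\ge1/3$, and $\gamma\ge c\tau^{2/d}$.

### A.4 Estimates for Dataset 4

For $\chi\le1/4$, the strip $|\langle\theta,z\rangle|\le2\chi$ has mass at most $C\chi$. This is clear for the uniform part. For $d=1$, the strip misses the boundary. For $d=2$, the angular coordinate of a boundary point has bounded density, and the strip confines it to two arcs of length at most $C\chi$. By (7), the core has mass at least $c$. Thus $h\le C\chi$ on critical rows, and (6) gives $s_1\le C\beta_{d+2}$.

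Finally, suppose that $-2\le g_1\le-1$, $|b+g_1|\le\tau$ and $2\le|\xi|\le3$, and also that $|g_2|\le\tau$ if $d=2$. The slab then contains the whole face $z_1=1$. So $S\ge1/8$ and $h\ge S/(2-S)\ge1/15$, which gives $\gamma\ge c\tau^d$.
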